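# Long Steps Accelerate Averaged Operator Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giselsson, Fält and Boyd proposed to speed up averaged iteration of a nonexpansive mapping by taking long steps along the fixed-point residual. We prove that such steps improve the convergence rate, even when there is no objective function. Suppose the basic iteration reduces the residual at rate $L/k$, in the uniform sense known for gradient flows. Then an explicit sequence of step lengths gives the rate $k^{-1-c/L}$, where $c>0$ is an absolute constant. The assumption holds for forward-backward splitting, cyclic projections, Douglas-Rachford splitting with one smooth term, and all angle-bounded residuals. The order $1/L$ of the gain is optimal. We also show that a line search that never lets the residual increase, such as the original one, cannot beat the rate $1/k$.

## 1 Introduction

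Let $S:\mathbb R^n\to\mathbb R^n$ be nonexpansive. Define the averaged operator $T=\tfrac12(I+S)$ and the fixed-point residual $r=I-T$. Many splitting methods are the iteration $x^{k+1}=Tx^k$ for a suitable $S$. Giselsson, Fält and Boyd [11] proposed the more general iteration

$$x^{k+1}=x^k-\alpha_k r(x^k). \tag{1}$$

In our normalization the nominal step is $\alpha_k=1$. Their line search accepts a longer step if it gives a smaller residual than the nominal step. They showed that this keeps the residual convergence of the basic method, and they observed speedups in examples. Whether long steps can give a better *rate* was left open.

For general $S$ they cannot. Let $S$ be a rotation of the plane by an angle $\vartheta$, as in Douglas-Rachford splitting for two lines. A step multiplies $\|r\|^2$ by $1-\alpha_k(2-\alpha_k)\sin^2(\vartheta/2)$, so the nominal step is the best one. Even with memory, the best worst-case residual for nonexpansive mappings is of order $1/k$, which Halpern's iteration attains [13, 14].

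Two kinds of positive results are known. For affine operators, step lengths can be taken from the roots of a polynomial [18]. Polynomial acceleration extends to nonlinear operators near a solution; see, e.g., [3, 20]. For convex minimization, the silver step sizes accelerate gradient descent globally [1], with extensions to the proximal gradient [7] and relaxed proximal point [16] methods. The silver exponent is optimal for predetermined steps [17] and can be exceeded by adaptive steps [21].

These global results are proved by adding inequalities between objective values. The residual of an averaged operator is usually not a gradient, and there may be no objective. For instance, the limit cycles of projections onto three or more convex sets do not minimize any universal functional [5].

In this paper we show that no objective is needed. Our main result is that a rate $1/k$ for the basic iteration, if it holds uniformly, can always be improved to a higher power of $1/k$ by step lengths alone. The operator is a black box and the method stores one vector. To our knowledge, this is the first global acceleration theorem for (1) that applies to general nonlinear operators without a potential.

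The step lengths are built recursively, an idea we take from [1, 12, 19]. The analysis is different. It compares the iterates with the nominal trajectory, and it measures progress by the Moreau envelope of $\|r\|^2$. Our constants are far too poor for practical use, and for gradient steps the silver exponent is much better than ours.

Section 2 gives the method and the main results, and Section 3 counts its steps. Section 4 verifies the assumption for common algorithms. Section 5 treats safeguards, linear convergence and infeasible problems. The proofs are in the appendices.

## 2 The line search method

### 2.1 Smoothing operators

Let $L\ge1$ be an integer. We call $T$ *$L$-smoothing* if

$$\|r(T^kx)\|^2\le\|r(z)\|^2+\frac{L^2}{k^2}\|x-z\|^2\qquad\text{for all }x,z\text{ and }k\ge1. \tag{2}$$

When $z$ is a fixed point, (2) says that the basic iteration has rate $L/k$. The inequality is modeled on the regularizing effect of gradient flows, due to Brézis [8]; see also [2, Chapter 4]. A related property of linear operators is the Ritt condition, which is known for products of orthogonal projections [4, 10].

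### 2.2 Step lengths

A *block* is a finite list of positive integers, used from left to right as step lengths in (1). Its *length* is the sum of its entries. We write $B^q$ for $q$ repetitions of $B$, and $Bx$ for the point that $B$ reaches from $x$.

Let $K=2^{16}$, and let $B_0$ consist of $KL$ nominal steps. For $j\ge1$ define

$$R_j=\bigl(B_0^{16\cdot64^{j}},\ B_1^{15\cdot64^{j-1}},\ B_2^{15\cdot 64^{j-2}},\ \dots,\ B_{j-1}^{15\cdot64}\bigr),\qquad B_j=(a_j,R_j). \tag{3}$$

Here $a_j=\lfloor u_j/(KL)\rfloor$, where $u_j$ is the length of $R_j$.

So $B_j$ is one long step followed by a recovery phase $R_j$. The long step may increase the residual greatly. The recovery phase starts with nominal steps and brings in longer steps as the residual falls.

Given a budget of $N$ steps, the method runs the largest $R_j$ that has at most $N$ steps, if there is one. It spends the rest of the budget on nominal steps.

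### 2.3 Convergence analysis

The results in this section are proved in Appendix A.

**Theorem 1.** *Suppose that $T$ is $L$-smoothing. Let $p=1+10^{-6}/L$ and $C=2^{37}$. For every $N\ge1$, the method satisfies*

$$\|r(x^N)\|^2\le\|r(z)\|^2+\Bigl(\frac{CL}{N}\Bigr)^{2p}\|x^0-z\|^2\qquad\text{for all }x^0,z.$$

*In particular, if $T$ has a fixed point, then $\|r(x^N)\|\le (CL/N)^p\operatorname{dist}(x^0,\operatorname{fix}T)$.*

The conclusion has the same form as the assumption, with a higher power. The step lengths depend only on $L$ and $N$, and the proof works in any real Hilbert space.

The method lets the residual increase. The next theorem shows that this is necessary.

**Theorem 2.** *For every $N\ge1$ there are a proximal operator $T$ with $\operatorname{fix}T=\{0\}$ and a point $x^0\ne0$ with the following property. If $\alpha_k\ge0$ and $\|r(x^k)\|\le\|r(x^0)\|$ for all $k\le N$, then*

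$$\|r(x^N)\|\ge\frac{\|x^0\|}{9N}.$$

The test in [11] makes the residual norm nonincreasing. It therefore limits the worst-case rate to $1/N$, however many candidate points are examined. Proximal operators are smoothing with an absolute constant (Section 4.1), so Theorem 1 does accelerate the same examples.

The gain in the exponent must shrink as $L$ grows.

**Theorem 3.** *For every $m\ge3$ there is $c_m>0$ with the following property. For every $N\geq1$ there are a composition $S$ of $m$ orthogonal projections onto subspaces and a point $x^0\ne0$ such that all real step lengths give*

$$\|r(x^N)\|\ge c_mN^{-1-2/m}\|x^0\|.$$

These operators are $2000(m+1)$-smoothing (Section 4.1). So as $L\to\infty$, the best exponent that step lengths can achieve on $L$-smoothing operators is $1+\Theta(1/L)$. We do not determine the constant.

## 3 Computational cost

Each step costs one evaluation of $T$. Let $N_j$ be the number of steps in $R_j$, and let $t_j$ be the length of $B_j$. Put $u_0=t_0=KL$, and note that $t_j=u_j+a_j$ for $j\ge1$.

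The block $R_{j+1}$ contains 64 times as many copies of $B_0,\dots,B_{j-1}$ as $R_j$, together with $15\cdot64$ copies of $B_j$. Hence

$$u_{j+1}=64(u_j+15t_j)\quad(j\ge0),\qquad N_{j+1}=1024N_j+960\quad(j\ge1), \tag{4}$$

with $u_1=N_1=1024KL$. For $j\geq1$ we have $a_j\ge u_j/(2KL)$, so

$$u_{j+1}=1024u_j+960a_j\ge1024\Bigl(1+\frac{15}{2^{21}L}\Bigr)u_j\ge1024^p\,u_j.$$

It follows that

$$N_j\le2^{27}L\cdot1024^{j-1},\qquad 2a_j\ge\frac{u_j}{KL}\ge1024^{p(j-1)}. \tag{5}$$

So the length of $R_j$ grows at least like the $p$th power of its cost. The work in Theorem 1 is to show that $R_j$ reduces the residual as well as a nominal run of comparable length.

## 4 Optimization algorithms

We give two sufficient conditions for (2). Both are proved in Appendix B.

### 4.1 Compositions

Let $S=S_m\cdots S_1$ with $S_i=I-\nabla\phi_i$. Here each $\phi_i$ is convex and $\nabla\phi_i$ is $\ell_i$-Lipschitz with $0<\ell_i\le2$. Let $q_i(x)=\nabla\phi_i(S_{i-1}\cdots S_1x)$, so that $\sum_iq_i=2r$.

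**Theorem 4.** *Suppose that*

$$\sum_{i=1}^m\|q_i(x)-q_i(y)\|^2\le\Gamma\bigl(\|x-y\|^2-\|Tx-Ty\|^2\bigr)\qquad\text{for all }x,y. \tag{6}$$

*Then $T$ is $L$-smoothing with $L=1000\lceil m\Gamma+2\rceil$.*

Condition (6) is easy to check. Each $\nabla\phi_i$ is $1/\ell_i$-cocoercive [6]. Applying this to each factor and using the parallelogram law gives

$$\|x-y\|^2-\|Tx-Ty\|^2\ge\|r(x)-r(y)\|^2+\sum_i\Bigl(\frac1{\ell_i}-\frac12\Bigr)\|q_i(x)-q_i(y)\|^2. \tag{7}$$

If all $\ell_i\le\ell<2$, we can therefore take $\Gamma=2\ell/(2-\ell)$. If $T$ itself is a proximal operator, then $m=1$ and $q_1=2r$, and we can take $\Gamma=4$.

**Alternating and cyclic projections.** A proximal operator is $I-\nabla\phi$, where $\phi$ is a Moreau envelope and $\nabla\phi$ is 1-Lipschitz. So every composition of $m$ proximal operators has $\Gamma=2$ and $L=2000(m+1)$. This includes projections onto $m$ closed convex sets, whether or not they intersect.

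**Forward-backward splitting.** Let $S=\operatorname{prox}_{\gamma g}(I-\gamma\nabla f)$, where $f$ is convex, $\nabla f$ is $\beta$-Lipschitz and $0<\gamma\beta<2$. Then $m=2$ and $\ell=\max\{1,\gamma\beta\}$. The function $f$ need not be quadratic. In contrast to [7], the parameter $\gamma$ stays fixed.

**Douglas-Rachford splitting.** Let $S=(2\operatorname{prox}_{\gamma g}-I)(2\operatorname{prox}_{\gamma f}-I)$, where $\nabla f$ is $\beta$-Lipschitz and $\gamma>0$ is arbitrary. Then $\ell_1=2\gamma\beta/(1+\gamma\beta)$ and $\ell_2=2$. Since $q_2=2r-q_1$, inequality (7) gives $\Gamma=\max\{6\gamma\beta,8\}$. This covers the nonnegative least squares example in [11].

### 4.2 Angle-bounded operators

The residual is *$\sigma$-angle-bounded* (see, e.g., [6]) if

$$\langle r(x)-r(z),z-y\rangle\le\sigma\langle r(x)-r(y),x-y\rangle\qquad\text{for all }x,y,z. \tag{8}$$

Standard examples are 3-cyclically monotone operators, matrices whose numerical range lies in a sector $|\arg\zeta|\le\vartheta<\pi/2$, and sums of these. The condition involves no convex functions at all.

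**Theorem 5.** *If $r$ is $\sigma$-angle-bounded with $\sigma\ge1$, then $T$ is $L$-smoothing with $L=1000\lceil18000\sigma\rceil$.*

## 5 Line search variations

**A delayed test.** The residual test can be kept if it is applied after the recovery phase, as in the watchdog technique [9]. This also removes the need to know $L$.

In round $i=1,2,\dots$, take $2^i$ nominal steps from $x^0$. Also run the method from $x^0$ with budget $\lceil2^i/i\rceil$ for each $L\in\{1,2,4,\dots,2^{i-1}\}$. Keep the end point with the smallest residual.

Round $i$ costs $O(2^i)$ evaluations. For every nonexpansive $S$, the residual is therefore as small as that of the basic iteration, up to a constant factor in the number of evaluations. If $T$ is $L$-smoothing and has a fixed point, Theorem 1 gives the residual $O\bigl((\log N/N)^{1+10^{-6}/(2L)}\bigr)$ after $N$ evaluations.

**Linear convergence.** Suppose in addition to (2) that $\operatorname{dist}(x,\operatorname{fix}T)\le\kappa\|r(x)\|$ for all $x$. By Theorem 1, every run with budget $\lceil CL(2\kappa)^{1/p}\rceil$ halves the residual. The cost of halving is thus sublinear in $\kappa$.

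**Problems without a solution.** The closure of the range of $r$ is convex, since $r$ is maximally monotone. Let $d$ be its element of least norm, and suppose that $d=r(z)$ for some $z$. Then $\|r(x)-d\|^2\le\|r(x)\|^2-\|d\|^2$ for all $x$. Theorem 1 gives $\|r(x^N)-d\|\le(CL/N)^p\|x^0-z\|$. So the limit that [11] suggests for infeasibility detection is also found at the accelerated rate.

## Appendix A. Proofs of the results in Section 2

### A.1 Preliminaries

Write $E(x)=\|r(x)\|^2$ and $D(x,y)=\langle r(x)-r(y),x-y\rangle$. Since $T$ is firmly nonexpansive,

$$\|r(x)-r(y)\|^2\le D(x,y)\le\|x-y\|^2-\|Tx-Ty\|^2. \tag{9}$$

Taking $y=Tx$ gives

$$\|r(x)-r(Tx)\|^2\le E(x)-E(Tx),\qquad \langle r(x),r(Tx)\rangle\ge E(Tx). \tag{10}$$

For $\tau>0$ define the envelope

$$E_\tau(x)=\inf_z\Bigl\{E(z)+\frac{\|x-z\|^2}{\tau^2}\Bigr\}\le E(x).$$

Then (2) reads $E(T^kx)\le E_{k/L}(x)$. We also have

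$$E_\tau(Tx)\le E_\tau(x),\qquad E_{2\tau}(x)\le E_\tau(y)+\frac{\|x-y\|^2}{3\tau^2}. \tag{11}$$

The first inequality follows by replacing $z$ with $Tz$. The second follows from $(s+t)^2/4\le s^2+t^2/3$.

The first lemma compares a long step with the nominal trajectory. It does not use (2).

**Lemma 1.** *Let $a\ge1$ be an integer, let $z$ solve $z+ar(z)=x$, and put $\nu=E(x)-E(z)$. Then*

*(i) $E(z)\le E_a(x)$, and so $\nu\ge E(x)-E_a(x)\ge0$;*

*(ii) $\|x-ar(x)-z\|^2\le a^2\nu$ and $\|T^ax-z\|^2\le a^2\nu$;*

*(iii) $\|x-T^{8a}x\|^2/(8a)^2\le E(x)-\nu/4$.*

*Proof.* The point $z$ exists because it is the fixed point of the contraction $z\mapsto(x+aTz)/(1+a)$. Let $v=r(z)$. For any $y$, the inequality $D(z,y)\ge0$ can be written as

$$E(z)-E(y)+\|v-r(y)\|^2\le\tfrac2a\langle v-r(y),x-y\rangle.$$

The right side is at most $\|v-r(y)\|^2+\|x-y\|^2/a^2$, which proves (i). Taking $y=x$ gives $\|v-r(x)\|^2\le\nu$, which is the first part of (ii).

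Put $\xi_k=T^kx-z-(a-k)v$ and $w_k=r(T^kx)-v$. Then $\xi_0=0$ and $\xi_{k+1}=\xi_k-w_k$. By (9), $\langle w_k,\xi_k+(a-k)v\rangle\ge\|w_k\|^2$. Therefore

$$\|\xi_{k+1}\|^2\le\|\xi_k\|^2+2(a-k)\langle w_k,v\rangle\qquad(k\ge0).$$

Moreover, $2\langle w_k,v\rangle\le E(T^kx)-E(z)\le\nu$. Summing over $k<a$ gives $\|\xi_a\|^2\le\nu a(a+1)/2\le a^2\nu$, which completes (ii).

For $H=8a$ we have $x-T^Hx=Hv-\xi_H$ and $\xi_H=-\sum_{k<H}w_k$. Hence

$$\|x-T^Hx\|^2\le H^2E(z)+\sum_{k<H}(H+a-k)\,2\langle w_k,v\rangle\le H^2\bigl(E(z)+\tfrac34\nu\bigr).$$

This is (iii). $\square$

### A.2 Proof of Theorem 1

Assume that $T$ is $L$-smoothing. Let $B$ be a block of length $t$, and write $\delta(x)=E(x)-E(Bx)$. We say that $B$ has *scale* $\tau$ and *error* $b$ if, for all $x$,

$$E(x)-E_\tau(x)\le2\delta(x),\qquad\|Bx-T^tx\|\le b\sqrt{\delta(x)}. \tag{12}$$

The first inequality implies $\delta(x)\ge0$. It says that $B$ removes at least half of the excess of $E$ over $E_\tau$. The second says that $B$ can leave the nominal trajectory only by decreasing $E$. Since $T$ is nonexpansive, the deviations of consecutive blocks from the nominal trajectory at most add up.

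The next lemma shows that repetition gives a block a scale proportional to its length, with a fixed constant. This keeps the constants from deteriorating in the recursion (3).

**Lemma 2.** *Let $B$ have length $t$, scale $\tau$ and error $b$, with $b\le4\tau$ and $t\ge128L\tau$. Then for every $l\ge1$, the block $B^{64^l}$ has scale $64^lt/(128L)$ and error $8^lb$.*

*Proof.* First let $l=1$, and put $\tau'=t/(2L)\ge64\tau$. Let $y_i=B^iy_0$, $\delta_i=E(y_i)-E(y_{i+1})$ and $\delta=\sum_{i<64}\delta_i$. By (12) and the Cauchy-Schwarz inequality,

$$\|y_i-T^{it}y_0\|\le8b\sqrt\delta\qquad(i\le64). \tag{13}$$

This proves the claim about the error.

Choose an even $i\le62$ with $\delta_i+\delta_{i+1}\le\delta/32$. We use (12) at $y_{i+1}$, then the trial point $T^ty_i$ in the envelope, and then (2):

$$E(y_{i+1})\le E_\tau(y_{i+1})+2\delta_{i+1}\le E(T^ty_i)+16\delta_i+2\delta_{i+1}\le E_{2\tau'}(y_i)+\frac\delta2.$$

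By (11) and (13),

$$E_{2\tau'}(y_i)\le E_{\tau'}(T^{it}y_0)+\frac{64b^2\delta}{3\tau'^2}\le E_{\tau'}(y_0)+\frac\delta{12}.$$

Since $E(y_{i+1})\ge E(y_0)-\delta$, we get $E(y_0)-E_{\tau'}(y_0)\le2\delta$. So $B^{64}$ has scale $\tau'$.

Its length is $128L\tau'$ and its error is $8b\le4\tau'$. It therefore satisfies the assumptions of the lemma, and the general case follows by induction. $\square$

**Lemma 3.** *For every $j\ge1$, the block $B_j$ has scale $a_j$ and error $4a_j$. Moreover, for all $x$ and $z$,*

$$E(R_jx)+\frac{\|R_jx-T^{u_j}x\|^2}{(2a_j)^2}\le E(z)+\frac{\|x-z\|^2}{(2a_j)^2}. \tag{14}$$

*Proof.* Assume the lemma for all positive indices below $j$. We first prove (14), and then the claim about $B_j$.

*The stages of $R_j$.* For $0\le i<j$, let $P_i=B_i^{64^{j-i}}$ and $\tau_i=64^{j-i}t_i/(128L)$. Stage 0 of $R_j$ is $P_0^{16}$, which is nominal. Stage $i\ge1$ is $P_i^{15}$.

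For $i\ge1$ we have $t_i\ge KLa_i$, so Lemma 2 applies to $B_i$. It shows that $P_i$ has scale $\tau_i$ and error

$$b_i=4\cdot8^{j-i}a_i\le\frac{512}K\,8^{-(j-i)}\tau_i. \tag{15}$$

Put $\tau=\tau_{j-1}$ and $\theta=2a_j$. By (4), $15\cdot64\,t_{i-1}\le u_i\le16\cdot64\,t_{i-1}$. Also $t_i\le(1+1/K)u_i$ and $u_j/(KL)\le\theta\le2u_j/(KL)$. Hence

$$15\le\frac{\tau_i}{\tau_{i-1}}\le17,\qquad\frac{1920}K\le\frac\theta\tau\le\frac{4096}K=\frac1{16}. \tag{16}$$

*The residual.* Fix $x$ and $z$, let $\rho=\|x-z\|$, and run $R_j$ from $x$. Let $\Delta$ be the sum of the bounds $b_i\sqrt\delta$ from (12) over all applications of the blocks $P_i$ with $i\ge1$. Put $\bar\rho=\rho+\Delta$.

Let $y$ be a point reached at the end of one of the blocks $P_i$, after total length $s$. Then $\|y-T^sx\|\le\Delta$, and so $\|y-T^sz\|\le\bar\rho$. Since $E(T^sz)\le E(z)$, every $\tau'>0$ satisfies

$$E_{\tau'}(y)\le E(z)+\bar\rho^2/\tau'^2.$$

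Let $e_i$ be the value of $E-E(z)$ at the end of stage $i$. By (2), $e_0\le\rho^2/\tau_0^2$. For $i\ge1$, (12) gives $E(P_iy)\le\frac12E(y)+\frac12E_{\tau_i}(y)$. Therefore $e_i\le2^{-15}e_{i-1}+\bar\rho^2/\tau_i^2$. Since $2\cdot17^2<2^{15}$, induction on $i$ gives

$$e_i\le2\bar\rho^2/\tau_i^2. \tag{17}$$

*The deviation.* Let $e=e_{j-1}$ and $e_-=\max\{0,-e\}$. The sequence $e_i$ is nonincreasing. So the decrease of $E$ during stage $i\geq1$ is at most $e_{i-1}-e$. By (16) and (17),

$$\tau_i\sqrt{e_{i-1}-e}\le25\bar\rho+\tau\sqrt{e_-}.$$

We apply the Cauchy-Schwarz inequality within each stage, and then (15) and (16):

$$\Delta\le\sum_{i=1}^{j-1}\sqrt{15}\,b_i\sqrt{e_{i-1}-e}\le\frac{284}K\bigl(25\bar\rho+\tau\sqrt{e_-}\bigr)\le0.11(\rho+\Delta)+0.15\,\theta\sqrt{e_-}.$$

Hence $\Delta\le(\rho+\theta\sqrt{e_-})/5$.

If $e\le0$, this gives $\Delta^2\le\rho^2-\theta^2e$. If $e>0$, then $\Delta\le\rho/5$, and (16) and (17) give $\theta^2e\le2(1.2\rho)^2/256$. In both cases $\theta^2e+\Delta^2\le\rho^2$. Since $\|R_jx-T^{u_j}x\|\le\Delta$, this proves (14).

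*The block $B_j$.* Let $a=a_j$ and $\hat x=x-ar(x)$, so that $B_jx=R_j\hat x$. Take $z$ and $\nu$ from Lemma 1, and put $\delta=E(x)-E(B_jx)$. We apply (14) to $\hat x$ and $z$. By Lemma 1(ii), its right side is at most $E(x)-\nu+\nu/4$. Thus

$$\frac{\|B_jx-T^{u_j}\hat x\|^2}{4a^2}\le\delta-\frac34\nu.$$

In particular $E(x)-E_a(x)\le\nu\le\frac43\delta$, so $B_j$ has scale $a$. Lemma 1(ii) also gives $\|\hat x-T^ax\|\le2a\sqrt\nu$. Therefore

$$\|B_jx-T^{u_j+a}x\|\le2a\Bigl(\sqrt{\delta-\tfrac34\nu}+\sqrt\nu\Bigr)\le2a\sqrt{\tfrac73\delta}\le4a\sqrt\delta.\qquad\square$$

We can now prove the theorem. If $N<N_1$, all steps are nominal. The claim then follows from (2), because $CL/N\ge1$.

Otherwise, let $R_j$ be the block that the method uses. Then $N<N_{j+1}\le CL\cdot1024^{j-1}$, so (5) gives $2a_j\ge(N/(CL))^p$. The claim follows from (14), since the remaining nominal steps do not increase $E$. $\square$

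### A.3 Proof of Theorem 2

Let $n=5N+1$, and define $w\in\mathbb R^n$ by $w_s=2^{s/2}$. Let $Tx=\max\{x-w,0\}$, taken componentwise. This is the proximal operator of the function that equals $w^Tx$ on the nonnegative orthant and $+\infty$ elsewhere. Its only fixed point is 0, and $r(x)_s=\min\{x_s,w_s\}$. Let $x^0_s=sw_s$. Then $r(x^0)=w$ and $\|x^0\|\le n\|w\|$.

After steps of total length $t$, every coordinate $s\ge t+1$ equals $(s-t)w_s$. Suppose that $t\le n-4$ and that the next step has $\alpha\ge5$. We show that it increases the residual norm above $\|w\|$.

Put $t'=t+\alpha$, $j=\min\{\lfloor t'\rfloor,n\}$ and $f=t'-j\ge0$. Then $j-3\ge t+1$. After the step, the coordinates $j-3,\dots,j$ contribute

$$2^j\sum_{i=0}^32^{-i}(i+f)^2\ge2^j\Bigl(\frac{21}8+\frac{11}4f\Bigr)$$

to $E$. If $j=n$, this already exceeds $2^{n+1}>\|w\|^2$.

If $j<n$, then $f<1$ and coordinate $j+1$ contributes $2^{j+1}(1-f)^2$. We have $\frac{21}8+\frac{11}4f+2(1-f)^2>4$ for all $f$. So the first $j+1$ coordinates contribute more than $2^{j+2}>\sum_{s\le j+1}w_s^2$. The other coordinates contribute the same as at $x^0$. Again $E>\|w\|^2$.

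By induction, each of the first $N$ steps has $\alpha_k<5$. So the last coordinate of $r(x^N)$ is still $w_n$, and

$$\|r(x^N)\|\ge w_n\ge\frac{\|w\|}{\sqrt2}\ge\frac{\|x^0\|}{\sqrt2\,(5N+1)}\ge\frac{\|x^0\|}{9N}.\qquad\square$$

### A.4 Proof of Theorem 3

We use the standard reduction to polynomial approximation, together with Szegő's inequality [15]. It states that if a convex polygon has exterior angle $\omega\pi$ at a vertex $\zeta$, then polynomials $Q$ of degree at most $d$ satisfy $|Q'(\zeta)|\le C'd^\omega\max|Q|$. The maximum is over the polygon, and $C'$ depends only on the polygon.

Let $\eta=e^{2\pi i/m}$ and $s(t)=(1-t+t\bar\eta)^m$ for $t\in[0,1]$. The polygon with vertices $\eta^j$ has $\omega=1+2/m$. We apply Szegő's inequality to $Q(\zeta^m)$ at the vertex 1. By the maximum principle and rotational symmetry, every $Q$ of degree at most $N+1$ satisfies

$$|Q'(1)|\le\Lambda\max_{t\in[0,1]}|Q(s(t))|,\qquad\Lambda=C_mN^{1+2/m},$$

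where $C_m$ depends only on $m$.

By the Hahn-Banach and Carathéodory theorems, there is a finite sum representation $Q'(1)=\sum_l\nu_lQ(s(t_l))$ for these polynomials, with $\sum_l|\nu_l|\le\Lambda$. Put $\mu_l=|\nu_l|/\sum_{l'}|\nu_{l'}|$. Then

$$|Q'(1)|^2\le\Lambda^2\sum_l\mu_l|Q(s(t_l))|^2. \tag{18}$$

In $\mathbb C^2\cong\mathbb R^4$, let $\Pi_j(t)$ be the projection onto the complex line through $v_j(t)=(\sqrt{1-t},\sqrt t\,\eta^j)$. Then $\Pi_j(t)v_{j-1}(t)=(1-t+t\bar\eta)v_j(t)$ and $v_0=v_m$. So $v_m(t)$ is an eigenvector of $\Pi_m(t)\cdots\Pi_1(t)$ with eigenvalue $s(t)$.

Let $S$ be the direct sum of these products over $t=t_l$. Let $x^0=\bigoplus_l\sqrt{\mu_l}\,v_m(t_l)$, which is a unit vector. Any step lengths give $2r(x^N)=Q(S)x^0$ with

$$Q(s)=(1-s)\prod_{k<N}\bigl(1-\tfrac12\alpha_k(1-s)\bigr).$$

Since $|Q'(1)|=1$, inequality (18) gives $2\|r(x^N)\|\ge1/\Lambda$. $\square$

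## Appendix B. Proofs of the results in Section 4

### B.1 A criterion for smoothing

Let $c_H(x)=(x-T^Hx)/H$ be the mean residual over $H$ nominal steps. We have $\|c_H(Tx)\|\le\|c_H(x)\|\le\|r(x)\|$. The next lemma says that $T$ is smoothing if nominal trajectories cannot bend without slowing down.

**Lemma 4.** *Let $\lambda\ge1$ be an integer. Suppose that for all $x$ and all $H\in\{1,2,4,\dots\}$,*

$$E(x)-\|c_H(x)\|^2\le2\bigl(E(x)-E(T^{\lambda H}x)\bigr). \tag{19}$$

*Then $T$ is $1000\lambda$-smoothing. For a given $H$, condition (19) holds if, for all $x$,*

$$E(x)-\|c_H(x)\|^2\le\lambda\bigl(E(x)-E(T^Hx)\bigr). \tag{20}$$

*Proof.* Assume (20), and let $\delta=E(x)-E(T^{\lambda H}x)$. Some $y=T^{iH}x$ with $i<\lambda$ has $E(y)-E(T^Hy)\le\delta/\lambda$. Then $E(x)-\delta\le E(y)\le\|c_H(y)\|^2+\delta\le\|c_H(x)\|^2+\delta$, which is (19).

Now assume (19), and let $h$ be a power of two. Parts (i) and (iii) of Lemma 1 give $E(x)-E_h(x)\le4(E(x)-\|c_{8h}(x)\|^2)$. With (19), this yields

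$$E(T^{8\lambda h}x)\le\tfrac78E(x)+\tfrac18E_h(x). \tag{21}$$

Fix $x$ and $z$. Let $\rho=\|x-z\|$ and $e(k)=E(T^kx)-E(z)$, which is nonincreasing. Put $w=r(Tx)-r(z)$. Applying (9) to $Tx$ and $z=Tz+r(z)$ gives

$$\langle w,Tx-Tz\rangle\ge\|w\|^2+\langle w,r(z)\rangle=\tfrac12\bigl(\|w\|^2+e(1)\bigr).$$

Hence $e(1)\le\|Tx-Tz\|^2\le\rho^2$.

By (11), $E_h(T^kx)\le E(z)+\rho^2/h^2$ for all $k$. We apply (21) sixteen times and use $(7/8)^{16}<1/8$. This shows that $e(k)\le8\rho^2/h^2$ implies $e(k+128\lambda h)\le2\rho^2/h^2$. By induction, $e(256\lambda h)\le2\rho^2/h^2$ for $h=1,2,4,\dots$.

For $k\ge256\lambda$, choose $h$ with $256\lambda h\le k<512\lambda h$. Then $e(k)\le2(512\lambda\rho/k)^2\le(1000\lambda\rho/k)^2$. For $1\le k<256\lambda$, the same bound follows from $e(k)\le\rho^2$. $\square$

In the rest of this appendix, $x^k=T^kx$ and $r^k=r(x^k)$.

### B.2 Proof of Theorem 4

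Fix $H$ and let $\delta=E(x)-E(x^H)$. Put $q_i^k=q_i(x^k)$, $q^k=(q_1^k,\dots,q_m^k)$ and $y_i^k=x^k-\sum_{j<i}q_j^k$, so that $q_i^k=\nabla\phi_i(y_i^k)$. Applying (6) to consecutive iterates gives

$$\sum_{k<H}\|q^{k+1}-q^k\|^2\le\Gamma\delta.$$

Convexity of $\phi_i$ gives

$$\sum_{k<H}\langle q_i^{k+1},y_i^k-y_i^{k+1}\rangle\le\phi_i(y_i^0)-\phi_i(y_i^H)\le\sum_{k<H}\langle q_i^0,y_i^k-y_i^{k+1}\rangle.$$

We insert $y_i^k-y_i^{k+1}=r^k+\sum_{j<i}(q_j^{k+1}-q_j^k)$ and sum over $i$. Since $\sum_iq_i^k=2r^k$, we get

$$2\sum_{k<H}\langle r^{k+1}-r^0,r^k\rangle\le m\sum_{k<H}\|q^{k+1}-q^0\|\,\|q^{k+1}-q^k\|\le m\Bigl(\sum_{k<H}\|q^{k+1}-q^k\|\Bigr)^2\le mH\Gamma\delta.$$

By (10), $\langle r^{k+1},r^k\rangle\ge E(x)-\delta$ for $k<H$. Also,

$$2\sum_{k<H}\langle r^0,r^k\rangle=2H\langle r^0,c_H(x)\rangle\le H\bigl(E(x)+\|c_H(x)\|^2\bigr).$$

Together these give $E(x)-\|c_H(x)\|^2\le(m\Gamma+2)\delta$. This is (20), and Lemma 4 completes the proof. $\square$

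### B.3 Proof of Theorem 5

Let $\lambda=\lceil18000\sigma\rceil$. We prove (19) by induction on the power of two $H$.

First let $H\le8$, and put $\delta'=E(x)-E(x^H)$. By (10), $\|r^k-r^0\|^2\le H\delta'$ for $k<H$. The mean of $\|r^k\|^2$ over $k<H$ equals $\|c_H(x)\|^2$ plus the variance of the $r^k$. So $E(x)-\|c_H(x)\|^2\le(1+H)\delta'$, and (20) holds.

Now let $H=16h$. Write $\delta=E(x)-E(x^{\lambda H})$, $Q=\lambda H/4$ and $c_s^k=c_s(x^k)$.

*Step 1: the inner products $D$ are small.* Let $1\le s\le2h$ and $k\le2Q$. The induction hypothesis at $2h$ gives $E(x^k)-\|c_{2h}^k\|^2\le2\delta$.

A window of $2h$ steps splits into windows of $s$ steps, which cover at least half of it, and single steps. By convexity, $\|c_{2h}^k\|^2\le\frac12\|c_s^k\|^2+\frac12E(x^k)$. Hence $\|c_s^k\|^2\ge E(x^k)-4\delta\ge E(x)-5\delta$. Summing (9) along the trajectory gives

$$\sum_{k<2Q}D(x^k,x^{k+s})\le s^2\bigl(\|c_s^0\|^2-\|c_s^{2Q}\|^2\bigr)\le20h^2\delta. \tag{22}$$

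*Step 2: neighboring mean residuals are close.* Condition (8) is equivalent to $\langle r(x)-r(y),z-y\rangle\le\sigma D(x,y)+D(z,y)$. Add the same inequality with $x$ and $y$ exchanged and with $z'$ in place of $z$. This gives

$$\langle r(x)-r(y),z-z'\rangle\le2\sigma D(x,y)+D(z,y)+D(z',x). \tag{23}$$

Put $w^k=c_h^k-c_h^{k+h}$. Then

$$h^2\|w^k\|^2=\sum_{i<h}\bigl\langle r^{k+i}-r^{k+h+i},\ (x^k-x^{k+h})+(x^{k+2h}-x^{k+h})\bigr\rangle.$$

By (23), each summand is at most a nonnegative combination of terms $D(x^{k+i'},x^{k+i''})$ with $0\le i',i''\le2h$. The offsets do not depend on $k$, and the total weight is $4\sigma+4\le8\sigma$. Summing over $k$ and using (22), we get

$$\sum_{k<Q+H}\|w^k\|^2\le160\sigma h\delta=10\sigma H\delta. \tag{24}$$

*Step 3: conclusion.* The vector $c_H^k$ is the mean of the 16 vectors $c_h^{k+jh}$, $0\le j<16$. Their variance is at most $15\sum_{j<15}\|w^{k+jh}\|^2$. So

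$$\|c_H^0\|^2\ge\|c_H^k\|^2\ge\frac1{16}\sum_{j<16}\|c_h^{k+jh}\|^2-15\sum_{j<15}\|w^{k+jh}\|^2.$$

We average this over $k<Q$. By (24), the subtracted term has average at most $2250\sigma H\delta/Q\le\delta/2$.

For the other terms, the induction hypothesis at $h$ gives, for $k'<Q+H$,

$$\|c_h^{k'}\|^2\ge E(x)-\delta-2\bigl(E(x^{k'})-E(x^{k'+\lambda h})\bigr).$$

Over $Q$ consecutive values of $k'$, the difference in parentheses has average at most $\lambda h\delta/Q=\delta/4$. Therefore $\|c_H^0\|^2\ge E(x)-\frac32\delta-\frac12\delta$. This is (19), and Lemma 4 completes the proof. $\square$
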